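# Haar–Fisz variance stabilization of large volatility matrices: sharp dimension limits under Hölder smoothness

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We observe $T$ independent centred Gaussian return vectors of dimension $p$. Their volatility matrix has eigenvalues bounded away from zero and infinity, and is Hölder continuous in rescaled time, of order $\alpha\in(1/2,1]$ in the operator norm. We determine when these data are asymptotically equivalent, in Le Cam's sense, to a signal observed in standard Gaussian noise. Such a signal exists if and only if $p^{6\alpha+1}=o(T^{2\alpha-1})$, and a matrix version of the Haar–Fisz transform then provides one. If the signal must be obtained by applying one map to the volatility matrix at each time, as in classical variance stabilization, the necessary and sufficient condition becomes $p^{8\alpha+2}=o(T^{2\alpha-1})$. For Lipschitz volatility the two conditions are $p=o(T^{1/7})$ and $p=o(T^{1/10})$. In this model, multiscale stabilization therefore reaches the largest possible dimension, and succeeds where every pointwise transformation fails.

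*Some key words:* Asymptotic equivalence; Haar–Fisz transformation; High dimensionality; Le Cam distance; Local stationarity; Variance stabilization; Volatility matrix.

## 1. INTRODUCTION

Wavelet thresholding, like many nonparametric techniques, is designed for a signal observed in Gaussian noise of known constant variance. Volatility data are not of this form, because the variance of a product of returns depends on the volatility being estimated. The classical remedy is to apply a fixed transformation, which for a single asset is the logarithm. The Haar–Fisz approach (Fryzlewicz & Nason, 2004; Fryzlewicz et al., 2006) works instead scale by scale, dividing each local difference by a function of the corresponding local sum.

Fryzlewicz (2013) carried the second remedy over to large volatility matrices. There the Haar coefficients of each entry are studentized separately, which is enough to justify a common threshold. It does not reduce the problem to a signal in white noise, since the coefficients of different entries remain dependent through the unknown matrix. Two questions are left open. For how many assets is such a reduction possible without loss of information? Does working scale by scale achieve anything that a pointwise transformation cannot?

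We answer both for independent Gaussian returns whose volatility matrix is well conditioned and Hölder continuous of order $\alpha\in(1/2,1]$. No sparsity is assumed. Theorem 1 shows that a reduction exists exactly when $p=o\{T^{(2\alpha-1)/(6\alpha+1)}\}$, and that a matrix Haar–Fisz transform achieves it. Theorem 2 shows that a pointwise reduction exists exactly when $p=o\{T^{(2\alpha-1)/(8\alpha+2)}\}$. The lower bounds allow the signal to be discontinuous in the parameter, to depend on $T$, and to have infinitely many coordinates.

For $p=1$ and $\alpha>1/2$, Grama & Nussbaum (1998) proved equivalence to the log-volatility observed in white noise. For vector parameters, a covariance-stabilizing reparametrization need not exist (Holland, 1973), although the matrix logarithm stabilizes correlation matrices approximately (Archakov & Hansen, 2026). Butucea et al. (2024) obtain Gaussian mean approximations for a normal vector of length $N$ whose covariance is close to a suitable $K$-dimensional linear family, when $K^{10}\log N=o(N)$. A single Wishart matrix with $N$ degrees of freedom is close in total variation to a Gaussian matrix exactly when $p^3=o(N)$ (Jiang & Li, 2015; Bubeck et al., 2016), but the covariance of that matrix depends on the parameter. We know of no earlier necessary and sufficient condition for a time-varying volatility matrix of growing dimension.

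Several ingredients are borrowed. The pyramid of geometric means comes from Rahman et al. (2005) and Chau & von Sachs (2021). Root densities were used as Gaussian signals by Le Cam (1985) and Nussbaum (1996), and we use the latter's sample-splitting argument. Gaussian coupling along a dyadic tree follows Brown et al. (2004). The main tool for our lower bounds is a dimension-free rigidity result, Lemma 6, whose proof adapts the argument behind Hu's (1997) correlation inequality for convex functions.

## 2. THE MULTIVARIATE MODEL

Let $\mathcal S$ be the space of symmetric $p\times p$ matrices, of dimension $d=p(p+1)/2$. We give it the inner product $\langle A,B\rangle=\mathrm{tr}(AB)/2$, with norm $|\cdot|$, and write $\|\cdot\|$ for the operator norm. The letter $G$ denotes a standard Gaussian element of $\mathcal S$.

Fix $M>1$ and $\alpha\in(1/2,1]$, and let $\mathcal K$ be the set of matrices in $\mathcal S$ with eigenvalues in $[1/M,M]$. With $T=2^J$ and $p=p_T$, we observe independent vectors
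$$X_t\sim N(0,\Sigma_t)\qquad(t=1,\ldots,T).$$
The sequence $\Sigma=(\Sigma_t)$ ranges over
$$\mathcal V=\{\Sigma:\ \Sigma_t\in\mathcal K,\ \ \|\Sigma_s-\Sigma_t\|\le M(|s-t|/T)^{\alpha}\ \text{ for all } s,t\}.$$
We call this experiment $\mathcal E$.

A *signal* is any map $\Phi$ from $\mathcal V$ to a separable Hilbert space, whose norm we also write as $|\cdot|$. In the Gaussian shift experiment $\mathcal G(\Phi)$ one observes $\Phi(\Sigma)+\xi$, where $\xi$ has independent standard normal coordinates.

For experiments $\mathcal P=(P_\theta)$ and $\mathcal Q=(Q_\theta)$, Le Cam's distance is
$$\Delta(\mathcal P,\mathcal Q)=\max\Big\{\inf_K\sup_\theta d_{\rm TV}(KP_\theta,Q_\theta),\ \inf_K\sup_\theta d_{\rm TV}(KQ_\theta,P_\theta)\Big\},$$
where $K$ ranges over Markov kernels that do not depend on $\theta$. If $\Delta\{\mathcal E,\mathcal G(\Phi)\}\to0$, the returns can be converted into a signal in white noise, and back, without knowledge of $\Sigma$. Every procedure in one experiment then has a counterpart in the other with the same asymptotic risk, for all uniformly bounded losses.

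## 3. HAAR–FISZ STABILIZATION OF THE VOLATILITY MATRIX

### 3·1. *Construction and theory*

Put
$$\rho_T=\big(p^{6\alpha+1}/T^{2\alpha-1}\big)^{1/(2\alpha+1)},$$
and suppose for the construction that $\rho_T\le1$. Let $n_j=T2^{-j}$ be the number of observations in a dyadic block at scale $j$. Define two scales $0\le j_0\le j_1$ by
$$j_1=\lfloor(2\alpha+1)^{-1}\log_2(T/p)\rfloor,\qquad j_0=j_1-\lceil(\log_2p)/2\rceil .$$
The signal is built in four steps.

*Step* 1. Set $\Sigma_{J,k}=\Sigma_k$. For $j=J-1,\ldots,0$ and $k=1,\ldots,2^j$, set
$$\Sigma_{j,k}=\Sigma_{j+1,2k-1}\,\#\,\Sigma_{j+1,2k},$$
where $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$ is the geometric mean.

*Step* 2. For $j=0,\ldots,J-1$, take a factor $F_{j,k}$ with $F_{j,k}F_{j,k}^{\rm T}=\Sigma_{j,k}$. Since $\#$ commutes with congruences, there is a unique $L_{j,k}\in\mathcal S$ such that
$$\Sigma_{j+1,2k-1}=F_{j,k}\,e^{L_{j,k}}F_{j,k}^{\rm T},\qquad\Sigma_{j+1,2k}=F_{j,k}\,e^{-L_{j,k}}F_{j,k}^{\rm T}.$$
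For $j=0$ and for $j\ge j_1$, the factor is $\Sigma_{j,k}^{1/2}$. At the scales in between it is inherited: a block with factor $F$ and coefficient $L$ passes $Fe^{L/2}$ to its left half and $Fe^{-L/2}$ to its right half.

*Step* 3. For $A\in\mathcal K$, let $\varphi_0(A)\in L_2(\mathbb R^p)$ be twice the square root of the $N(0,A)$ density.

*Step* 4. Define
$$\Phi_{\rm HF}(\Sigma)=\Big[\{n_{j_0}^{1/2}\varphi_0(\Sigma_{j_0,k})\}_k,\ \{n_j^{1/2}L_{j,k}\}_{j_0\le j<J,\,k}\Big].$$

If $A$ and $B$ are the two children of $\Sigma_{j,k}$, then $\tanh L_{j,k}$ is orthogonally similar to
$$(A+B)^{-1/2}(A-B)(A+B)^{-1/2}.\tag{1}$$
Thus $L_{j,k}$ is a matrix form of the Fisz ratio of a local difference to a local sum.

**THEOREM 1.** *Fix $M>1$ and $\alpha\in(1/2,1]$.*

*(a) There is a constant $C$, depending only on $\alpha$ and $M$, such that $\Delta\{\mathcal E,\mathcal G(\Phi_{\rm HF})\}\le C\rho_T^{1/2}$ whenever $\rho_T\le1$.*

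*(b) If $\Delta\{\mathcal E,\mathcal G(\Phi_T)\}\to0$ for some sequence of signals $\Phi_T$, then $\rho_T\to0$.*

*Hence $\mathcal E$ is asymptotically equivalent to a Gaussian shift experiment if and only if $p^{6\alpha+1}=o(T^{2\alpha-1})$.*

The quantity $\rho_T$ has a simple interpretation. At scale $j_1$ there are $m=2^{j_1}$ blocks of length $n=T/m$, and the variation of $\Sigma_t$ over a block matches the sampling error $(p/n)^{1/2}$. The skewness of each block's sample covariance matrix contributes $p^3/n$ to the squared distance, and $\rho_T$ is of order $mp^3/n$. Part (a) says that all the other scales together cost no more than this. Part (b) says that no choice of signal avoids this obstruction.

For fixed $p$, the squared distance in (a) is $O\{T^{(1-2\alpha)/(2\alpha+1)}\}$. This is the order found by Ray & Schmidt-Hieber (2018) for densities bounded away from zero.

### 3·2. *Alternative approach via pointwise transformation*

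Call a signal *pointwise* if $\Phi(\Sigma)=\{\varphi(\Sigma_1),\ldots,\varphi(\Sigma_T)\}$ for some map $\varphi$ from $\mathcal K$ to a separable Hilbert space. The map may depend on $T$ and $p$. The observations are then
$$Z_t=\varphi(\Sigma_t)+\xi_t\qquad(t=1,\ldots,T),$$
and we call this experiment $\mathcal G_\varphi$.

**THEOREM 2.** *Fix $M>1$ and $\alpha\in(1/2,1]$.*

*(a) There is a constant $C$, depending only on $\alpha$ and $M$, such that $\Delta(\mathcal E,\mathcal G_{\varphi_0})\le C(p\rho_T)^{1/2}$.*

*(b) If $\Delta(\mathcal E,\mathcal G_{\varphi_T})\to0$ for some sequence of maps $\varphi_T$, then $p\rho_T\to0$.*

*Hence $\mathcal E$ is asymptotically equivalent to a Gaussian shift experiment with a pointwise signal if and only if $p^{8\alpha+2}=o(T^{2\alpha-1})$.*

The extra factor $p$ comes from curvature. A successful $\varphi$ must nearly preserve the Fisher metric on $\mathcal K$. Lemma 8 shows that the squared norm of the second derivative of such a map must reach order $p^4$. A pointwise signal pays for this in each of the $m$ blocks, at a total cost of $mp^4/n$. The Haar–Fisz signal uses $\varphi_0$ only on about $mp^{-1/2}$ longer blocks, and describes the finer variation by ratios. Inheriting the factors in Step 2 keeps the orientation of those ratios accurately estimable.

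For example, if $\alpha=1$ and $p$ is of order $T^{1/8}$, the Haar–Fisz reduction is asymptotically lossless and no pointwise reduction is.

## 4. SCOPE AND PRACTICALITIES

From scale $j_1$ down to blocks of about $p\log^2T$ observations, the transformation of the data is direct. One evaluates (1) at the sample covariance matrices of two adjacent blocks and applies a fixed map. Under local constancy this ratio has a matrix beta law, free of the parameter and independent of the pooled matrix (Olkin & Rubin, 1964). At coarser scales our kernels use sample splitting and added noise. We make no claim about their computational cost.

The class $\mathcal V$ differs from that of Fryzlewicz (2013), which is sparse and allows jumps of fixed size at unknown times. Such jumps have to be excluded from any equivalence theorem. Moving one by a single time step gives a fixed two-point experiment with a non-normal loglikelihood ratio, which no Gaussian shift approximates. Our limits concern the approximation of the whole experiment, and do not prevent consistent estimation in much higher dimensions. We do not treat $\alpha>1$, $\alpha\le1/2$ or non-Gaussian returns.

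## A. PROOFS

### A·1. *Preliminaries*

Constants $c$ and $C$ may change from line to line and depend only on $\alpha$ and $M$. We take $T$ large and $\rho=\rho_T\le1$. Put $a_j=2^{-j\alpha}$, $\epsilon_j=(p/n_j)^{1/2}$, $m=2^{j_1}$ and $n=n_{j_1}$. Then
$$a_{j_1}^2\asymp p/n\le C\epsilon_0,\qquad\rho\asymp mp^3/n\asymp p^2m^{1-2\alpha},\qquad m\ge p^2/2,\qquad n/p\ge m^{2\alpha}\ge T^{c}.\tag{A1}$$

Let $d_H$ be the Hellinger distance, and define $\Delta_H$ like $\Delta$ with $d_H$ in place of $d_{\rm TV}$. Then $\Delta\le\Delta_H$, the triangle inequality holds, and $\Delta_H^2$ is subadditive over products. By sufficiency, the Wishart law $\mathcal W(N,A)$ is equivalent to $N$ observations from $N(0,A)$. For $A,B\in\mathcal K$, we have $d_H^2\{N(0,A),N(0,B)\}\le C|A-B|^2$. The Hilbert–Schmidt norm of a linear or multilinear map is written $|\cdot|_{\rm HS}$.

We use five standard facts.

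(F1) If $\mu$ satisfies a Poincaré inequality with constant $C$ and $f=dP/d\mu$, then $d_H^2(P,\mu)\le2\,\mathrm{var}_\mu(f^{1/2})\le CE_P|\nabla\log f|^2$.

(F2) A density $e^{-U}$ on a convex set, with $\nabla^2U\ge I$, satisfies
$$\mathrm{var}(g)\le E\langle(\nabla^2U)^{-1}\nabla g,\nabla g\rangle\le E|\nabla g|^2$$
(Brascamp & Lieb, 1976). Applied to exponential tilts, this shows that linear functionals are sub-Gaussian. A net on the unit sphere then gives $\mathrm{pr}\{\|Y-EY\|>C(p+x)^{1/2}\}\le e^{-x}$ for any $\mathcal S$-valued component $Y$.

(F3) Let $Y_1,\ldots,Y_N$ be independent centred Gaussian vectors with covariances in $\mathcal K$, and let $\mathcal T_i$ be linear maps on $\mathcal S$ with $|\mathcal T_iA|\le C|A|$. By Bernstein's inequality and the same net, with probability at least $1-e^{-x}$,
$$\Big\|N^{-1}\sum_i\mathcal T_i\{Y_iY_i^{\rm T}-E(Y_iY_i^{\rm T})\}\Big\|\le C\big[\{(p+x)/N\}^{1/2}+(p+x)/N\big].$$

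(F4) Let $g$ be a smooth real function. The gradient of $\mathrm{tr}\,g(A)/2$ is $g'(A)$. In an eigenbasis of $A$, the derivatives of $A\mapsto g(A)$ are given by divided differences of $g$ (Bhatia, 1997, Ch. V); in particular $|D^2g(A)|_{\rm HS}\le Cp^{3/2}\sup|g''|$. For spectra in a fixed compact interval, the Fourier representation of $g$ gives $\|D^kg(A)[X_1,\ldots,X_k]\|\le C\prod\|X_i\|$ for $k\le2$. The same holds with $|\cdot|$ on the left and on one factor. These dimension-free bounds pass to products and compositions, including $\#$.

(F5) The geometric mean is monotone, and $(sA)\#(tB)=(st)^{1/2}A\#B$. Hence $d_\infty(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|$ satisfies
$$d_\infty(A\#B,A'\#B')\le\{d_\infty(A,A')+d_\infty(B,B')\}/2.$$
It follows that $\Sigma_{j,k}\in\mathcal K$, that $\|\Sigma_{j,k}-\Sigma_t\|\le Ca_j$ for $t$ in block $(j,k)$, and that $\|L_{j,k}\|\le C_1a_j$ for a constant $C_1$.

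### A·2. *Upper bounds*

**LEMMA 1.** *Let $N\ge4p+4$, $A\in\mathcal K$ and $NS\sim\mathcal W(N,A)$. Let $\|F\|,\|F^{-1}\|\le C$ and $H=F^{-1}AF^{-\rm T}-I$. The squared Hellinger distance between the laws of $N^{1/2}(F^{-1}SF^{-\rm T}-I)$ and $N^{1/2}H+G$ is at most $C(p^3/N+p|H|^2)$.*

*Proof.* First let $A=F=I$. The density $f$ of $Y=N^{1/2}(S-I)$ satisfies $\nabla\log f=N^{-1/2}\{(N-p-1)S^{-1}-NI\}$. The inverse Wishart moments (von Rosen, 1988) are
$$ES^{-1}=\frac{N}{N-p-1}I,\qquad ES^{-2}=\frac{N^2(N-1)}{(N-p)(N-p-1)(N-p-3)}I.$$
They give $E\langle\nabla\log f,Y\rangle=-d$ and $E|\nabla\log f|^2\le dN/(N-p-3)$. Since $E|Y|^2=d$, we obtain $E|\nabla\log f+Y|^2\le Cp^3/N$, and (F1) applies with $\mu$ the law of $G$.

In general the statistic has the law of $N^{1/2}H+(I+H)^{1/2}Y(I+H)^{1/2}$. Replace $Y$ by $G$. The resulting covariance operator has eigenvalues $\lambda_i\lambda_l$ $(i\le l)$, where the $\lambda_i$ are the eigenvalues of $I+H$. Replacing it by the identity costs at most $C\sum(\lambda_i\lambda_l-1)^2\le Cp|H|^2$. □

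**LEMMA 2.** *Suppose that for each value of a centre $z$ there are kernels, measurable in $z$, from $\mathcal P$ to $\mathcal Q$ and from $\mathcal Q$ to $\mathcal P$, with squared Hellinger error at most $e(\theta,z)$. Suppose that each experiment has a statistic $\hat z$ with $\sup_\theta E_\theta e(\theta,\hat z)\le\epsilon^2$. Then $\Delta_H(\mathcal P\otimes\mathcal P,\mathcal Q\otimes\mathcal Q)\le2\epsilon$.*

*Proof.* Compute $\hat z$ from the first factor and transform the second. This gives $\Delta_H(\mathcal P\otimes\mathcal P,\mathcal P\otimes\mathcal Q)\le\epsilon$. Exchanging the roles of the factors gives $\Delta_H(\mathcal P\otimes\mathcal Q,\mathcal Q\otimes\mathcal Q)\le\epsilon$. □

We apply Lemma 2 to *half-experiments*, in which degrees of freedom are halved and Gaussian signals are divided by $2^{1/2}$. Two independent copies of a half-experiment are equivalent to the full one, by sufficiency.

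**LEMMA 3.** *Let $N$ be even and $p^4\le CN$.*

*(a) For each $B\in\mathcal K$ there is a linear isometry $\iota_B:\mathcal S\to L_2(\mathbb R^p)$ such that, for $A\in\mathcal K$,*
$$|\varphi_0(A)-\varphi_0(B)-\iota_B\{B^{-1/2}(A-B)B^{-1/2}\}|\le C|A-B|^2.$$
*Moreover, $|\varphi_0(A)-\varphi_0(B)|\asymp\min(1,|A-B|)$.*

*(b) Suppose that $A\in\mathcal K$ and $|\mu-\varphi_0(A)|\le CpN^{-1/2}$. From $N^{1/2}\mu+\xi$ one can compute $\hat A\in\mathcal K$ with $E|\hat A-A|^4\le Cp^4/N^2$.*

*(c) The experiments $\mathcal W(N,A)$ and $N^{1/2}\varphi_0(A)+\xi$ $(A\in\mathcal K)$ satisfy $\Delta_H^2\le Cp^4/N$.*

*Proof.* (a) Let $\ell$ be the log-density of $N(0,B_s)$, where $B_s=B+s(A-B)$. Put $K=B_s^{-1/2}(A-B)B_s^{-1/2}$ and let $y$ be the standardized argument of the density. The derivatives in $s$ are
$$\ell'=(y^{\rm T}Ky-\mathrm{tr}K)/2,\qquad\ell''=\mathrm{tr}(K^2)/2-y^{\rm T}K^2y.$$
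The first derivative of $\varphi_0(B_s)$ is $e^{\ell/2}\ell'$, which has norm $|K|$. The second is $e^{\ell/2}(\ell''+\ell'^2/2)$, which has norm at most $C|K|^2$. This proves the expansion. The last claim follows from $\langle\varphi_0(A),\varphi_0(B)\rangle=4\prod_i\{2\lambda_i^{1/2}/(1+\lambda_i)\}^{1/2}$, where the $\lambda_i$ are the eigenvalues of $B^{-1}A$.

(b) Here and in (c) we may take $N$ large. Let $\epsilon=pN^{-1/2}$, and maximize the likelihood of the signal $N^{1/2}\varphi_0(B)$ over a maximal $\epsilon$-separated subset of $\mathcal K$. By (a), a point $B$ with $|B-A|\ge C\epsilon$ beats the point nearest to $A$ with probability at most $\exp\{-cN\min(1,|B-A|^2)\}$. At most $(2x+1)^d$ points lie within $x\epsilon$ of $A$, and there are at most $(CN)^d$ in all. Since $N\epsilon^2\ge d$ and $d\log N=o(N)$, summing over shells proves the claim.

(c) At a centre $B\in\mathcal K$, compare each half-experiment with the observation $(N/2)^{1/2}B^{-1/2}(A-B)B^{-1/2}+G$. In the Gaussian one, the component orthogonal to the range of $\iota_B$ is discarded, or simulated as pure noise. By Lemma 1 and (a), the squared error is at most $C(p^3/N+p|A-B|^2+N|A-B|^4)$. Now apply Lemma 2, using (b) in one experiment and the Euclidean projection of the sample covariance onto $\mathcal K$ in the other. □

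The next lemma is one step of the Haar–Fisz transform. Its main error term vanishes with the difference between the two blocks, which makes the errors summable over scales.

**LEMMA 4.** *Let $N$ be even, $p\log^2T\le N\le T$ and $Nb^2\le Cp$. For $A_1,A_2\in\mathcal K$ with $\|A_1-A_2\|\le b$, put $A=A_1\#A_2$ and $L=\log(A^{-1/2}A_1A^{-1/2})$. Then the experiments*
$$\mathcal W(N/2,A_1)\otimes\mathcal W(N/2,A_2),\qquad\mathcal W(N,A)\otimes N(N^{1/2}L,I)$$
*satisfy $\Delta_H^2\le C(p^2b^2+T^{-3})$.*

*Proof.* Let $W_1,W_2$ be the two Wishart matrices and $N'=N-2p-2$. Put
$$R=(W_1+W_2)^{1/2},\qquad U=N'^{1/2}R^{-1}(W_1-W_2)R^{-1},$$
$$\Omega=\frac{A_1^{-1}+A_2^{-1}}2=A^{-1/2}(\cosh L)A^{-1/2},\qquad Q=\frac{A_2^{-1}-A_1^{-1}}2=A^{-1/2}(\sinh L)A^{-1/2}.$$
The Jacobian of $(W_1,W_2)\mapsto(R,U)$ depends only on $R$. Substitution in the Wishart densities shows that the law of $(R,U)$ is proportional to
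$$e^{\langle\delta,U\rangle}\mu(dR)\,\beta(dU),\qquad\delta=\delta(R)=N'^{-1/2}RQR.$$
Here $\mu$ is the law of the square root of a $\mathcal W(N,\Omega^{-1})$ matrix. The law $\beta$ has density proportional to $\exp\{-\mathrm{tr}\,v(U)/2\}$, where $v(x)=-(N'/2)\log(1-x^2/N')$. The function $v''$ is even, at least one, and increasing in $|x|$.

*The law of $R$.* Let $\kappa$ be the cumulant generating function of $\beta$. By symmetry and (F2), $|\nabla\kappa(\delta)|\le|\delta|$. The density of $R$ with respect to $\mu$ is proportional to $e^{\kappa\{\delta(R)\}}$, so its logarithmic gradient has norm at most $2\|R\|^3\|Q\|\,|Q|/N'$. The map $X\mapsto(XX^{\rm T})^{1/2}$ is $2^{1/2}$-Lipschitz in the Frobenius norm (Araki & Yamagami, 1981), so $\mu$ satisfies a Poincaré inequality with constant $C$. By (F1) and (F3), the squared Hellinger distance between the law of $R$ and $\mu$ is at most $CNpb^4\le Cp^2b^2$. Replacing $\Omega^{-1}$ by $A$ costs the same amount, because $\|\Omega^{-1}-A\|\le Cb^2$.

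*The law of $U$ given $R$.* This is the tilt $\beta_\delta\propto e^{\langle\delta,\cdot\rangle}\beta$. Outside an event of probability $T^{-3}$ we have $\|R\|^2\le CN$, and hence $\|\delta\|\le CN^{1/2}b\le Cp^{1/2}$. Fix such an $R$.

Let $q=C_2(p+\log T)^{1/2}$. Let $\tilde v=v$ on $[-q,q]$, continued outside with constant second derivative $v''(q)=1+\eta$. Then $\eta\le Cq^2/N\to0$. Let $\tilde\beta$ and $\tilde\beta_\delta$ be the corresponding laws. Under $\tilde\beta_\delta$, integration by parts gives $E\tilde v'(U)=\delta$. Since $\|\tilde v'(U)-U\|\le\eta\|U\|$, fact (F2) gives $\|EU\|\le Cp^{1/2}$, and then $\tilde\beta_\delta(\|U\|>q)\le T^{-3}$ for large $C_2$. As $v\ge\tilde v$, with equality on $[-q,q]$, it follows that $d_{\rm TV}(\beta_\delta,\tilde\beta_\delta)\le T^{-3}$.

Caffarelli's theorem states that the optimal transport map from $e^{-U_1}$ to $e^{-U_2}$ is $(k_1/k_2)^{1/2}$-Lipschitz if $\nabla^2U_1\le k_1I$ and $\nabla^2U_2\ge k_2I$ (Caffarelli, 2000; Chewi & Pooladian, 2023). Apply it in both directions. The transport map $\zeta$ from the law of $G$ to $\tilde\beta$ is then a bijection, with symmetric derivative satisfying $(1+\eta)^{-1/2}I\le D\zeta\le I$.

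Under $\tilde\beta_\delta$, the density of $\zeta^{-1}(U)$ with respect to $N(\delta,I)$ is proportional to $\exp\langle\delta,\zeta(g)-g\rangle$. By (F1), the squared Hellinger distance between these two laws is at most
$$C\eta^2|\delta|^2\le Cq^4pb^2/N\le Cp^2b^2.$$
Finally, (F3) shows that $\|N^{-1/2}R-A^{1/2}\|$ has $L_4$ norm at most $C(p/N)^{1/2}$. Hence $E|\delta-N^{1/2}L|^2\le Cp^2b^2$.

Thus the law of $\{R^2,\zeta^{-1}(U)\}$ is within the stated distance of the second experiment. This statistic is an injective function of $(W_1,W_2)$ that does not involve the parameter, so the bound holds in both directions. □

**LEMMA 5.** *The experiments*
$$\mathcal P=\bigotimes_k\mathcal W(n,\Sigma_{j_1,k}),\qquad\mathcal Q=\bigotimes_k\mathcal W(n_{j_0},\Sigma_{j_0,k})\otimes\bigotimes_{j_0\le j<j_1,\,k}N(n_j^{1/2}L_{j,k},I),$$
*indexed by $\Sigma\in\mathcal V$, satisfy $\Delta_H^2(\mathcal P,\mathcal Q)\le C\rho$.*

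*Proof.* We construct a centre in each half-experiment and apply Lemma 2. Let $i$ be the scale of the observed Wishart matrices, so that $i=j_1$ or $i=j_0$.

*Estimating the pyramid.* Let $\tilde\Sigma_{i,k}$ be the sample covariance of block $k$. Replace it by $I$ if its spectrum leaves $[1/(2M),2M]$, an event of probability at most $e^{-cn}$. Form $\tilde\Sigma_{j,k}$ for $j<i$ by Step 1. Let $e_j(q)$ be the maximum over $k$ of the $L_q$ norm of $\|\tilde\Sigma_{j,k}-\Sigma_{j,k}\|$. By (F3) and (F5), $e_j(q)\le C_q(p/n)^{1/2}$.

The derivative of $\#$ at $(A,A)$ is the arithmetic mean. By (F4), the error at a node of scale $j$ is therefore the average of linear images of its children's errors, plus a quadratic remainder. The linear maps are deterministic and differ from the identity by $O(a_j)$ in both matrix norms. Their products are bounded because $\sum a_j<\infty$. Iterating and using (F3), we get
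$$e_j(q)\le C_q\Big\{\epsilon_j+\sum_{l=j+1}^ie_l(2q)^2\Big\}.$$
One application gives $e_j(q)\le C_q(\epsilon_j+Jp/n)$. A second application, with (A1), gives $e_j(4)\le C(\epsilon_j+p/n)\le C\epsilon_j$.

*The centre.* Regard $\Sigma_j$ and $F_j$ as step functions on $(0,1]$. Regard $L_j$ as the function equal to $L_{j,k}$ on the left half of block $(j,k)$ and to $-L_{j,k}$ on its right half. Then $F_{j+1}=F_je^{L_j/2}$; within this proof we use this formula to define $F_{j_1}$ as well.

Start from $\hat F_0=\tilde\Sigma_{0,1}^{1/2}$. For $j<i$, estimate $L_{j,k}$ by
$$\sinh^{-1}\{\hat F_{j,k}^{-1}(\tilde\Sigma_{j+1,2k-1}-\tilde\Sigma_{j+1,2k})\hat F_{j,k}^{-\rm T}/2\}.$$
For $i\le j<j_1$, use the rescaled Gaussian observation of $L_{j,k}$. Shrink the estimate radially, if necessary, to operator norm $C_1a_j$, and call the result $\hat L_{j,k}$. Shrinking at most doubles the error. Set $\hat F_{j+1}=\hat F_je^{\hat L_j/2}$. All the $\hat F_j$ and their inverses are bounded.

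Put
$$\delta_j=L_j-\hat L_j,\qquad B_j=\hat F_j^{-1}F_j-I,\qquad r_j=\|B_j\|+\|\delta_j\|.$$
The identity $I+B_{j+1}=e^{-\hat L_j/2}(I+B_j)e^{L_j/2}$ gives, in operator norm,
$$B_{j+1}=B_j+\delta_j/2+O(a_jr_j).\tag{A2}$$
Also, $\|\delta_j\|$ is at most $Ca_j\|B_j\|$ plus a variable of $L_4$ norm at most $C\epsilon_j$. Since $\sum a_j<\infty$ and $\epsilon_j$ grows geometrically, $r_j$ has $L_4$ norm at most $C\epsilon_j$ at every point of $(0,1]$.

The antisymmetric part $K_j=B_j-B_j^{\rm T}$ is much smaller. As $\delta_j$ is symmetric, (A2) shows that $\|K_j\|$ has $L_4$ norm at most
$$C\Big(\epsilon_0+\sum_la_l\epsilon_l\Big)\le C\epsilon_0,\tag{A3}$$
where we use $\alpha>1/2$.

Let $H_j=\hat F_j^{-1}\Sigma_j\hat F_j^{-\rm T}-I=B_j+B_j^{\rm T}+B_jB_j^{\rm T}$. Then
$$I+H_{j+1}=e^{-\hat L_j/2}(I+B_j)e^{L_j}(I+B_j)^{\rm T}e^{-\hat L_j/2}.$$
The term linear in $\delta_j$ is $\int_{-1/2}^{1/2}e^{s\hat L_j}\delta_je^{-s\hat L_j}\,ds=\delta_j+O(a_j^2r_j)$. The term linear in $B_j$ is $e^{-\hat L_j/2}B_je^{\hat L_j/2}$ plus its transpose. Hence
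$$H_{j+1}=H_j+\delta_j+(K_j\hat L_j-\hat L_jK_j)/2+O(a_j^2r_j+r_j^2).$$
Put $Y=H_{j_1}-H_{j_0}-\sum_{j_0\le j<j_1}\delta_j$. Summing over $j$ and using (A3), we find that $\|Y\|$ has $L_2$ norm at most $C(a_{j_0}\epsilon_0+p/n)$. Since $a_{j_0}^2\le Cpm^{-2\alpha}$, (A1) gives
$$T\,E\int_0^1|Y|^2\le C(p^2a_{j_0}^2+mp^3/n)\le C\rho.\tag{A4}$$

*The local kernels.* Fix the centre. By Lemma 1, the half of $\mathcal P$ is close to an observation of $(T/2)^{1/2}H_{j_1}$ in standard Gaussian noise, on the space of step functions of scale $j_1$.

In the half of $\mathcal Q$, apply Lemma 1 at scale $j_0$, subtract the known multiples of $\hat L_{j,k}$ from the Gaussian observations, and invert the orthonormal Haar transform. This gives the same Gaussian model, with $H_{j_1}-Y$ in place of $H_{j_1}$.

All these operations can be inverted. The total squared error is at most
$$C\Big\{mp^3/n+mp\int_0^1(|H_{j_1}|^2+|H_{j_0}|^2)+T\int_0^1|Y|^2\Big\}.$$
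By the bound on $r_j$, which also holds for $\|B_{j_1}\|$, and by (A4), its expectation is at most $C\rho$ for either centre. □

*Proof of Theorem* 1(a). Let $j_2$ be the largest $j$ with $n_j\ge p\log^2T$; by (A1), $j_2>j_1$. Replace each $\Sigma_t$ by the matrix $\Sigma_{j_2,k}$ of its block. The squared Hellinger error is at most
$$CTpa_{j_2}^2\le C\rho\,(n/p)^{1-2\alpha}\log^{4\alpha}T\le C\rho.$$
The same quantity bounds the total squared signal of $\Phi_{\rm HF}$ at scales $j\ge j_2$, so these coordinates may be replaced by pure noise.

Reduce the data by sufficiency to Wishart matrices at scale $j_2$. For $j=j_2-1,\ldots,j_1$, apply Lemma 4 to each pair of sibling blocks, with $N=n_j$ and $b=Ca_j$. The total cost in $\Delta_H$ is at most
$$C\sum_{j=j_1}^{j_2-1}\{2^j(p^2a_j^2+T^{-3})\}^{1/2}\le C(pm^{1/2-\alpha}+T^{-1})\le C\rho^{1/2}.$$
We arrive at
$$\mathcal P\otimes\bigotimes_{j_1\le j<J,\,k}N(n_j^{1/2}L_{j,k},I).\tag{A5}$$
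Lemma 5 replaces $\mathcal P$ by $\mathcal Q$. Finally, Lemma 3(c) replaces the Wishart matrices of $\mathcal Q$ by Gaussian observations of $n_{j_0}^{1/2}\varphi_0(\Sigma_{j_0,k})$, at a squared cost of $C2^{2j_0}p^4/T\le C\rho$. □

*Proof of Theorem* 2(a). We may assume that $p\rho\le1$. Apply Lemma 3(c) directly to $\mathcal P$ in (A5), at a squared cost of $Cmp^4/n\le Cp\rho$. It remains to compare the resulting Gaussian experiment with $\mathcal G_{\varphi_0}$, which we do on each block of scale $j_1$.

Write $A=\Sigma_{j_1,k}$. For a centre $B\in\mathcal K$, put $r=|A-B|+pn^{-1/2}$ and $H(X)=B^{-1/2}(X-B)B^{-1/2}$. Within the block, $|\Sigma_j-B|\le Cr$ and $\Sigma_{j+1}-\Sigma_j=\Sigma_j^{1/2}(e^{L_j}-I)\Sigma_j^{1/2}$ for $j\ge j_1$. Therefore
$$\Big|H(\Sigma_t)-H(A)-\sum_{j\ge j_1}L_j(t/T)\Big|\le C\sum_{j\ge j_1}a_jr\le Cr^2.$$
By Lemma 3(a) and the orthonormality of the Haar transform, both half-experiments are within squared error $Cnr^4$ of the observations $2^{-1/2}H(\Sigma_t)+G_t$.

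Lemma 3(b) supplies a centre with $Er^4\le Cp^4/n^2$ in each of them; in $\mathcal G_{\varphi_0}$ it is applied to the block average. Lemma 2 and summation over the $m$ blocks complete the proof. □

### A·3. *Lower bounds*

Let $x$ be a standard Gaussian vector, with law $\gamma$, and let $f$ be a Lipschitz map between Euclidean spaces. Write
$$f(x)=Ef(x)+Bx+R(x),\qquad B=E\,Df(x),\qquad V(f)=E|R(x)|^2.$$
The remainder $R$ has Hermite components of degree two and higher only. The next lemma says that a Gaussian shift can mimic a nearly Gaussian exponential family only if its signal is nearly affine in the natural parameter.

**LEMMA 6.** *There are absolute constants $\sigma_0,C>0$ and a function $\omega$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, such that the following holds in all dimensions.*

*Let $f$ be $\sigma_0$-Lipschitz with $V=V(f)\le1$, and let $Z=f(x)+\xi$. Let $\psi$ be smooth, with $0\le\nabla^2\psi\le I$ and $|\nabla^3\psi|_{\rm HS}\le\tau\le1$, and put $\mathcal I=E\nabla^2\psi(x)$. Let $(x',s)$ be a random pair in which the law of $x'$ given $s$ is proportional to $e^{\langle s,\cdot\rangle-\psi}\gamma$. Suppose that each of $(x,Z)$ and $(x',s)$ can be brought within total variation $\varepsilon$ of the other by applying a kernel to its second component. Then*
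$$V^{1/2}+\min(1,|\mathcal I-B^{\rm T}B|_{\rm HS})\le C(V+\tau)+\omega(\varepsilon).$$

*Proof.* Here $o(1)$ denotes a quantity bounded by a function of $\varepsilon$ alone that tends to zero. Assume that $Ef(x)=0$. Write $Q=\mathcal I-B^{\rm T}B=Q_+-Q_-$ for the decomposition into positive and negative parts.

Let $P$ be the law of $(x,Z)$, and $P_0$ its law when $R$ is replaced by zero. Under $P_0$, the pair $(x,w)$ with $w=Z-Bx$ is standard Gaussian, and
$$\ell=\log(dP/dP_0)=\langle w,R\rangle-|R|^2/2.$$
The map $R$ is $2\sigma_0$-Lipschitz. For small $\sigma_0$, Gaussian concentration and the Poincaré inequality give
$$E_0e^{2\ell}=Ee^{|R|^2}\le C,\qquad E_0\ell^4\le C,\qquad\mathrm{var}(|R|^2/2)\le4\sigma_0^2V,\qquad E_0\ell^2\le CV.\tag{A6}$$

*The positive part of $Q$.* Put $\Gamma=(I+B^{\rm T}B)^{-1}$, $\Gamma_0=(I+\mathcal I)^{-1}$ and $\kappa=|(\Gamma-\Gamma_0)_+|_{\rm HS}$. Suppose that $\kappa>0$, and let $A=(\Gamma-\Gamma_0)_+/\kappa$ and $q(v)=v^{\rm T}Av$. We compare the two experiments under the loss $q$.

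Let $\bar x=E(x'\mid s)$ and $h=|\nabla^2\psi-\mathcal I|_{\rm HS}$. The function $h$ is $\tau$-Lipschitz, and $Eh(x)\le\tau$ by the Poincaré inequality. Given $s$, fact (F2) shows that $q(x'-\bar x)$ has mean at most $\mathrm{tr}(A\Gamma_0)+E\{h(x')\mid s\}$ and variance at most $4$. It also shows that $h(x')$ has conditional variance at most $\tau^2$. Thus
$$q(x'-\bar x)\le\mathrm{tr}(A\Gamma_0)+h(x')+Y_1,\qquad EY_1=0,\quad EY_1^2\le9.$$
By hypothesis there is a randomized estimator $\hat x$ based on $Z$, and a coupling under which $(x,\hat x)=(x',\bar x)$ with probability at least $1-\varepsilon$. Hence, for $K>1$,
$$E\min\{q(x-\hat x)-\mathrm{tr}(A\Gamma),K\}\le-(1-\varepsilon)\kappa+\tau+3\varepsilon^{1/2}+K\varepsilon.\tag{A7}$$

To bound the left side from below, let $g=x-\Gamma B^{\rm T}Z$. Under $P_0$ it is $N(0,\Gamma)$ and independent of $Z$. Under $P$ it is the sum of the uncorrelated terms $\Gamma(x-B^{\rm T}\xi)$ and $-\Gamma B^{\rm T}R$, so $Eq(g)\ge\mathrm{tr}(A\Gamma)$. Since $\Gamma\le I$, the squared mean of any law is at most twice its Kullback–Leibler divergence from $N(0,\Gamma)$. Therefore $E|E(g\mid Z)|^2\le2E\ell=V$.

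We can write
$$q(x-\hat x)=q(g)+t^2-2t\zeta,\qquad\zeta=\langle v,g\rangle,$$
where $t\ge0$ and $v$, with $|v|\le1$, depend only on $Z$ and the randomization. By (A6) and the Cauchy–Schwarz inequality, $\zeta$ and $q(g)-\mathrm{tr}(A\Gamma)$ have bounded fourth moments under $P$.

Put $t'=\min(t,K^{1/8})$ and $Y_2=q(g)-\mathrm{tr}(A\Gamma)+t'^2-2t'\zeta$. Then $EY_2\ge-V$ and $EY_2^2\le CK^{1/2}$. The minimum in (A7) is at least
$$Y_2-(Y_2-K)_+-(\zeta-K^{1/8})_+^2,$$
whose mean is at least $-V-CK^{-1/4}$. Taking $K=\varepsilon^{-1/2}$ gives $\kappa\le V+\tau+o(1)$.

Finally, $\Gamma\le\Gamma_0+\kappa A$ implies $Q=\Gamma_0^{-1}-\Gamma^{-1}\le\kappa\Gamma_0^{-1}A\Gamma_0^{-1}$. Hence
$$|Q_+|_{\rm HS}\le4(V+\tau)+o(1),\tag{A8}$$
which is also true when $\kappa=0$.

*A convex approximation to $\ell$.* Apply the other kernel to $s$, obtaining $(x',Z')$. The conditional density $\tilde p(x\mid z)$ of $x'$ given $Z'=z$ is a mixture of the conditional densities given $s$. Therefore $\log\tilde p(x\mid z)+|x|^2/2+\psi(x)$ is convex in $x$.

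Let $p(z)$ be the density of $Z$ under $P$, and $p_0(x,z)$ the density of $P_0$. Put $\tilde\ell=\log\{p(z)\tilde p(x\mid z)/p_0(x,z)\}$. Then $E_0e^{\tilde\ell}=1$ and $E_0|e^{\tilde\ell}-e^\ell|\le4\varepsilon$.

Let $\psi_3$ be the sum of the Hermite components of $\psi$ of degree three and higher, so that $E\psi_3^2\le\tau^2$. For a symmetric $Q'\ge Q$ with $|Q'|_{\rm HS}\le C$, put $e=(x^{\rm T}Q'x-\mathrm{tr}\,Q')/2$. Then
$$u=\max(\tilde\ell+\psi_3+e,-K)$$
is convex in $x$ for each fixed $z$.

Deleting $\psi_3$ changes $u$ by at most $\tau$ in $L_2(P_0)$. For fixed $K$, the difference $\max(\tilde\ell+e,-K)-\max(\ell+e,-K)$ has a bounded fourth moment and tends to zero in probability as $\varepsilon\to0$, uniformly over the objects in the lemma. Removing the truncation from $\ell+e$ costs at most $C/K$ in $L_2(P_0)$. Letting $K\to\infty$ slowly, we obtain
$$\|u-\ell-e\|_{L_2(P_0)}\le\tau+o(1).\tag{A9}$$

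*Convexity against symmetry.* Let $\mathcal Du$ be the Hessian of $v\mapsto u(x+v,w-Bv)$ at $v=0$. Let $u_k$ be the Hermite component of $u$ of degree $k$ in $(x,w)$. Ornstein–Uhlenbeck smoothing preserves convexity in given directions, so for $0<t<1$ the matrix
$$N_t(x,w)=\sum_{k\ge2}t^{(k-2)/2}\,\mathcal Du_k(x,w)$$
is positive semidefinite. Thus $E_0\,\mathrm{tr}\{N_t(x,w)N_t(x,-w)\}\ge0$. Multiply by $1-t$ and integrate over $t\in(0,1)$. With
$$\mathcal Au=\sum_{k\ge2}\{k(k-1)\}^{-1/2}\mathcal Du_k,$$
the result is
$$\|(\mathcal Au)_{\rm odd}\|_{L_2}\le\|(\mathcal Au)_{\rm even}\|_{L_2},\tag{A10}$$
where parity refers to $w$. The operator $\mathcal A$ annihilates constants and has norm at most $1+\sigma_0^2$.

Let $R_k$ $(k\ge2)$ be the Hermite components of $R$. The function $\langle w,R_k\rangle$ has degree $k+1$, and
$$\mathcal D\langle w,R_k\rangle=\langle w,D^2R_k\rangle-\{B^{\rm T}DR_k+(DR_k)^{\rm T}B\}.$$
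The first term is odd in $w$ and the second is even. The odd part of $\mathcal A\langle w,R\rangle$ therefore has squared norm
$$\sum_{k\ge2}\frac{k-1}{k+1}E|R_k|^2\ge V/3,$$
while the even part has squared norm at most $4\sigma_0^2V/3$. Take $Q'=Q_+$. Then (A6), (A9) and (A10) give
$$V^{1/2}\le C(\sigma_0V^{1/2}+|Q_+|_{\rm HS}+\tau)+o(1).$$
For small $\sigma_0$, this and (A8) prove the bound on $V^{1/2}$.

Now take $Q'=Q_+-Q_-/\max(1,|Q_-|_{\rm HS})$. The constant matrix $\mathcal Du_2=E_0N_t$ is positive semidefinite. By (A6) and (A9), it is within $C(V^{1/2}+\tau)+o(1)$ of $Q'$. This bounds $\min(1,|Q_-|_{\rm HS})$ and completes the proof. □

We next describe the subexperiments to which Lemma 6 is applied. From now on $p$ is at least a fixed positive power of $T$, and $\Delta\{\mathcal E,\mathcal G(\Phi)\}<\varepsilon$ with $\varepsilon\to0$.

Fix $r>0$ with $e^{5r}\le M$, and let $\mathcal O=\{\Omega:\|\log\Omega\|\le4r\}$. Put $w_i=\min(1,4i/n,4-4i/n)$ and
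$$\Theta=\{\theta\in\mathcal S^m:\max_b\|\theta_b\|\le c_0p^{1/2}\}.$$
For $\Omega\in\mathcal O$ and $\theta\in\Theta$, define
$$\Sigma_{(b-1)n+i}^{-1}=\Omega+n^{-1/2}w_i\theta_b\qquad(b=1,\ldots,m;\ i=1,\ldots,n).\tag{A11}$$
Since $pm^{2\alpha}\le n$, these sequences belong to $\mathcal V$ if $c_0$ is a small constant.

For fixed $\Omega$, the loglikelihood is $\langle s,\theta\rangle-\Lambda(\theta)$ up to a term free of $\theta$, where
$$s_b=n^{-1/2}\sum_iw_i(\Omega^{-1}-X_{(b-1)n+i}X_{(b-1)n+i}^{\rm T}),\qquad\Lambda(\theta)=\frac12\sum_{b,i}\mathrm{tr}\,\lambda(n^{-1/2}w_i\Omega^{-1/2}\theta_b\Omega^{-1/2}),$$
and $\lambda(y)=y-\log(1+y)$. Modify $\lambda$ outside $[-1/4,1/4]$ so that it is smooth and convex on $\mathbb R$, with bounded second and third derivatives. This leaves $\Lambda$ unchanged on $\Theta$. By (F4), on all of $\mathcal S^m$,
$$\|\nabla_b\Lambda(\theta)\|\le C\|\theta_b\|,\qquad0\le\nabla^2\Lambda\le CI,\qquad|\nabla^3\Lambda|_{\rm HS}^2\le C\rho.\tag{A12}$$

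The signal may be taken to be Lipschitz, for the following reason. The laws of the data at $\theta$ and $\theta'$ are within total variation $C|\theta-\theta'|$. The same holds in $\mathcal G(\Phi)$ up to $2\varepsilon$. Hence $|\Phi(\theta)-\Phi(\theta')|\le C(|\theta-\theta'|+\varepsilon)$ for nearby points, and then for all points of the convex set $\Theta$ by subdividing segments. Restrict $\Phi$ to a maximal $\varepsilon$-separated subset, which is finite, and extend it by Kirszbraun's theorem. This gives a $C$-Lipschitz map on $\mathcal S^m$, with finite-dimensional range, within $C\varepsilon$ of $\Phi$ on $\Theta$. We call this *regularization*; it changes $\Delta$ by at most $C\varepsilon$.

For such a Lipschitz signal and $\sigma>0$, put
$$V(\theta)=V\{\Phi(\theta+\sigma\,\cdot)\},\qquad A(\theta)=E\,D\Phi(\theta+\sigma x),\qquad\mathcal J(\theta)=E\nabla^2\Lambda(\theta+\sigma x).$$

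**LEMMA 7.** *For every sufficiently small fixed $\sigma>0$, uniformly in $\Omega\in\mathcal O$ and $\theta\in\Theta/2$,*
$$V(\theta)^{1/2}+\sigma^2|\mathcal J(\theta)-A(\theta)^{\rm T}A(\theta)|_{\rm HS}\le C\sigma^3\rho^{1/2}+o(1),$$
*where $C$ does not depend on $\sigma$.*

*Proof.* Use the prior $\vartheta=\theta+\sigma x$, conditioned on $\vartheta\in\Theta$. The conditioning event has probability at least $1-me^{-cp}=1-o(1)$. By (F3) and (A12), we have $\max_b\|s_b\|\le Cp^{1/2}$ with probability $1-o(1)$.

The posterior of $x$ is the law
$$\nu_s\propto\exp\{\sigma\langle s,x\rangle-\Lambda(\theta+\sigma x)\}\,\gamma(dx),$$
conditioned on $\vartheta\in\Theta$. Under $\nu_s$, integration by parts gives $E\vartheta=\theta+\sigma^2\{s-E\nabla\Lambda(\vartheta)\}$. By (F2) and (A12),
$$\|E\vartheta_b\|\le c_0p^{1/2}/2+C\sigma^2(p^{1/2}+\|E\vartheta_b\|).$$
For small $\sigma$ this gives $\|E\vartheta_b\|\le3c_0p^{1/2}/4$, and (F2) then gives $\nu_s(\vartheta\notin\Theta)\le me^{-p}$. Both conditionings can thus be removed at a cost $o(1)$ in total variation.

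Lemma 6 now applies with $f(x)=\Phi(\theta+\sigma x)$, $\psi(x)=\Lambda(\theta+\sigma x)$ and $\tau=C\sigma^3\rho^{1/2}$, provided that $V\le1$. It applies equally, with the same error terms, at every scale $\sigma'\in(0,\sigma]$.

As a function of $\sigma'$, $V$ is continuous and vanishes at zero. Once $\tau$ and the $o(1)$ term are small, the inequality $V^{1/2}\le C(V+\tau)+o(1)$, with $C\ge1$, excludes the value $V^{1/2}=1/(2C)$. So $V^{1/2}$ stays below that value, and the term $CV$ can be absorbed on the left. □

*Proof of Theorem* 1(b). Suppose that $\rho_T$ is bounded away from zero along a subsequence. Sequences of the form $\mathrm{diag}(\Sigma_t,I)$ give the same model in a lower dimension. We may therefore reduce $p$ so that $\rho\le1$, with $\rho$ still bounded away from zero. Then $p$ grows like a positive power of $T$.

Take $\Omega=I$ in (A11) and regularize the signal. The Hermite component of degree two gives $\sigma^4|DA(\theta)|_{\rm HS}^2/2\le V(\theta)$. Since $A(\theta)$ has bounded operator norm, Lemma 7 shows that on $\Theta/2$,
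$$|D(A^{\rm T}A)|_{\rm HS}+|\mathcal J-A^{\rm T}A|_{\rm HS}\le C\sigma\rho^{1/2}+o(1).$$
Let $\theta=c_0y/6$, where $y$ is standard Gaussian in $\mathcal S^m$ conditioned on $\max_b\|y_b\|\le3p^{1/2}$. This event is convex, symmetric and of probability $1-o(1)$. Applying the Poincaré inequality in (F2) to $A^{\rm T}A$, we obtain
$$E|\mathcal J(\theta)-\mathcal J(-\theta)|_{\rm HS}^2\le C\sigma^2\rho+o(1).\tag{A13}$$

On the other hand, $\lambda''(y)=1-2y+O(y^2)$. By (F4), the $b$th diagonal block of $\mathcal J(\theta)-\mathcal J(-\theta)$ is
$$X\mapsto-2\mu_3n^{-1/2}(\theta_bX+X\theta_b),\qquad\mu_3=n^{-1}\sum_iw_i^3\ge1/2,$$
up to an operator of norm $Cp/n$. These remainders have total squared Hilbert–Schmidt norm at most $Cmp^4/n^2=o(1)$. The map $X\mapsto\theta_bX+X\theta_b$ has squared Hilbert–Schmidt norm at least $p\,\mathrm{tr}(\theta_b^2)$. The left side of (A13) is therefore at least $c\,mp^3/n-o(1)\ge c\rho-o(1)$, with $c$ independent of $\sigma$. For small $\sigma$ this is a contradiction. □

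The last lemma measures how much a nearly isometric map must bend. The Fisher norm at a precision matrix $\Omega$ is $|X|_\Omega=|\Omega^{-1/2}X\Omega^{-1/2}|$.

**LEMMA 8.** *There are $\eta,c>0$ such that the following holds for all large $p$. Let $\Psi$ be a smooth map from $\mathcal S$ to a Euclidean space, with*
$$(1-\eta)|X|_\Omega^2\le|D\Psi(\Omega)X|^2\le(1+\eta)|X|_\Omega^2\qquad(\Omega\in\mathcal O,\ X\in\mathcal S).$$
*Then $\sup_{\mathcal O}|D^2\Psi|_{\rm HS}^2\ge cp^4$.*

*Proof.* Let $E_{il}$ be the matrix units and $K_{il}=E_{il}-E_{li}$. For a smooth map $f$ on $\mathcal S$ with bounded first and second derivatives, put
$$I_0=E|Df(G)|_{\rm HS}^2,\qquad I_1=E\sum_{i<l}|Df(G)(K_{il}G-GK_{il})|^2.$$
We first show that
$$I_1\le2pI_0+4E|D^2f(G)|_{\rm HS}^2.\tag{A14}$$

The derivatives in $I_1$ generate orthogonal conjugations, which preserve each Hermite space. As a representation of the orthogonal group, the Hermite space of degree $k$ is a subspace of $(\mathbb R^p)^{\otimes2k}$. On that tensor space, $I_1$ is the quadratic form of
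$$-\sum_{i<l}\Big(\sum_{a=1}^{2k}K_{il}^{(a)}\Big)^2,$$
where the superscript indicates the factor acted on. Now $-\sum_{i<l}K_{il}^2=(p-1)I$, and
$$-\sum_{i<l}K_{il}\otimes K_{il}=\sum_{i,l}E_{il}\otimes E_{li}-\sum_{i,l}E_{il}\otimes E_{il}\le I,$$
because the first sum is the flip operator and the second is positive semidefinite. The form is thus at most $2k(p-1)+2k(2k-1)=2pk+4k(k-1)$. On the same Hermite space, $I_0$ and $E|D^2f|_{\rm HS}^2$ are $k$ and $k(k-1)$ times the squared norm. This proves (A14).

Let $\chi$ be smooth with bounded derivatives, with $|\chi|\le4$ and $\chi(y)=y$ on $[-3,3]$. Put $h=e^{r\chi}$ and $f(G)=p^{1/2}\Psi\{h(p^{-1/2}G)\}$. The sums defining $I_0$ and $I_1$ do not depend on the orthonormal basis, so we evaluate them in an eigenbasis of $G$, with eigenvalues $p^{1/2}y_i$. There
$$K_{il}G-GK_{il}=p^{1/2}(y_l-y_i)(E_{il}+E_{li}),$$
and $|Df(G)(E_{il}+E_{li})|^2$ lies within a factor $1\pm\eta$ of $\kappa(y_i,y_l)$, where
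$$\kappa(y,y')=\frac{\{h(y)-h(y')\}^2}{(y-y')^2h(y)h(y')}.$$
The diagonal directions contribute $O(p)$ to $I_0$.

Let $y$ and $y'$ be independent with the semicircle law on $[-2,2]$. By Wigner's theorem,
$$I_0\le\tfrac12(1+\eta)p^2\{E\kappa(y,y')+o(1)\},\qquad I_1\ge\tfrac12(1-\eta)p^3[E\{(y-y')^2\kappa(y,y')\}+o(1)].$$
On $[-2,2]^2$ we have $\kappa=[2\sinh\{r(y-y')/2\}/(y-y')]^2$, a strictly increasing function of $(y-y')^2$. Since $E(y-y')^2=2$, it follows that $E\{(y-y')^2\kappa\}>2E\kappa$. For small $\eta$ and large $p$, therefore, $I_1-2pI_0\ge cp^3$.

By the chain rule and (F4), $|D^2f|_{\rm HS}^2\le Cp^{-1}(\sup_{\mathcal O}|D^2\Psi|_{\rm HS}^2+p^3)$. Together with (A14), this proves the lemma. □

*Proof of Theorem* 2(b). Suppose that $p\rho_T$ is bounded away from zero along a subsequence. Reducing $p$ as before, we may assume that $p\rho\le1$ and that $mp^4/n\asymp p\rho$ is bounded away from zero. Then $p$ grows like a positive power of $T$, and $\rho\to0$.

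Regard $\varphi$ as a function of the precision matrix $\Omega\in\mathcal K$. On constant sequences, $\mathcal G_\varphi$ is a Gaussian shift with signal $T^{1/2}\varphi(\Omega)$. Regularize it in the parameter $T^{1/2}\Omega$. This changes $\varphi$ by at most $C\varepsilon T^{-1/2}$, and hence changes the whole experiment $\mathcal G_\varphi$ by $o(1)$. We may thus assume that $\varphi$ is $C$-Lipschitz on $\mathcal S$, with finite-dimensional range. Its signal on (A11) is then $C$-Lipschitz in $\theta$.

Fix a small $\sigma$. For $\Omega\in\mathcal O$, let $f_\Omega(G)=\varphi(\Omega+\sigma n^{-1/2}G)$, with nonlinear remainder $R_\Omega$, and put $\Psi(\Omega)=Ef_\Omega(G)$. The quantity $V$ is additive over the coordinates of the signal, and at least $T/2$ time points have $w_i=1$. Lemma 7 at $\theta=0$ therefore gives
$$T\,V(f_\Omega)=o(1),\tag{A15}$$
uniformly on $\mathcal O$. The Hermite component of degree two then yields
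$$\sup_{\mathcal O}|D^2\Psi|_{\rm HS}^2\le2n^2\sigma^{-4}\sup_{\mathcal O}V(f_\Omega)=o(n/m)=o(p^4).\tag{A16}$$

It remains to show that $\Psi$ is nearly isometric. Let $|X|=1$, and consider two constant sequences with precision matrices $\Omega'$ and $\Omega'+\sigma T^{-1/2}X$ in $\mathcal K$. Their loglikelihood ratio is a sum of $T$ independent identically distributed Gaussian quadratic forms, with bounded standardized third moments. By the Berry–Esseen theorem it is asymptotically normal under either hypothesis, with variance $\sigma^2|X|_{\Omega'}^2$ and mean $\pm\sigma^2|X|_{\Omega'}^2/2$, uniformly in $\Omega'$ and $X$. Matching total variation distances in the two experiments gives
$$T^{1/2}|\varphi(\Omega'+\sigma T^{-1/2}X)-\varphi(\Omega')|=\sigma|X|_{\Omega'}+o(1).$$

Take $\Omega'=\Omega+\sigma n^{-1/2}G$, so that $\|\Omega'-\Omega\|\to0$ in probability. The left side then equals
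$$\big|\sigma D\Psi(\Omega)X+T^{1/2}\{R_\Omega(G+m^{-1/2}X)-R_\Omega(G)\}\big|.$$
The laws of $G$ and $G+m^{-1/2}X$ are within total variation $o(1)$. By (A15), both remainder terms therefore tend to zero in probability. Hence $|D\Psi(\Omega)X|=|X|_\Omega+o(1)$, uniformly in $\Omega\in\mathcal O$ and $|X|=1$. Lemma 8 now contradicts (A16). □

## REFERENCES

ARAKI, H. & YAMAGAMI, S. (1981). An inequality for Hilbert–Schmidt norm. *Commun. Math. Phys.* **81**, 89–96.

ARCHAKOV, I. & HANSEN, P. R. (2026). The generalized Fisher transformation: finite-sample properties and inference. arXiv:2606.13864.

BHATIA, R. (1997). *Matrix Analysis*. New York: Springer.

BRASCAMP, H. J. & LIEB, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22**, 366–389.

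BROWN, L. D., CARTER, A. V., LOW, M. G. & ZHANG, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* **32**, 2074–2097.

BUBECK, S., DING, J., ELDAN, R. & RÁCZ, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Struct. Algor.* **49**, 503–532.

BUTUCEA, C., MEISTER, A. & ROHDE, A. (2024). Asymptotic equivalence of locally stationary processes and bivariate Gaussian white noise. arXiv:2410.05751.

CAFFARELLI, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Commun. Math. Phys.* **214**, 547–563.

CHAU, J. & VON SACHS, R. (2021). Intrinsic wavelet regression for curves of Hermitian positive definite matrices. *J. Am. Statist. Assoc.* **116**, 819–832.

CHEWI, S. & POOLADIAN, A.-A. (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.* **361**, 1471–1482.

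FRYZLEWICZ, P. (2013). High-dimensional volatility matrix estimation via wavelets and thresholding. *Biometrika* **100**, 921–938.

FRYZLEWICZ, P. & NASON, G. P. (2004). A Haar–Fisz algorithm for Poisson intensity estimation. *J. Comp. Graph. Statist.* **13**, 621–638.

FRYZLEWICZ, P., SAPATINAS, T. & SUBBA RAO, S. (2006). A Haar–Fisz technique for locally stationary volatility estimation. *Biometrika* **93**, 687–704.

GRAMA, I. & NUSSBAUM, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Prob. Theory Rel. Fields* **111**, 167–214.

HOLLAND, P. W. (1973). Covariance stabilizing transformations. *Ann. Statist.* **1**, 84–92.

HU, Y. (1997). Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities. *J. Theor. Prob.* **10**, 835–848.

JIANG, T. & LI, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theor. Prob.* **28**, 804–847.

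LE CAM, L. (1985). Sur l'approximation de familles de mesures par des familles gaussiennes. *Ann. Inst. H. Poincaré Prob. Statist.* **21**, 225–287.

NUSSBAUM, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24**, 2399–2430.

OLKIN, I. & RUBIN, H. (1964). Multivariate beta distributions and independence properties of the Wishart distribution. *Ann. Math. Statist.* **35**, 261–269.

RAHMAN, I. U., DRORI, I., STODDEN, V. C., DONOHO, D. L. & SCHRÖDER, P. (2005). Multiscale representations for manifold-valued data. *Multiscale Model. Simul.* **4**, 1201–1232.

RAY, K. & SCHMIDT-HIEBER, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Statist. Learn.* **1**, 101–170.

VON ROSEN, D. (1988). Moments for the inverted Wishart distribution. *Scand. J. Statist.* **15**, 97–109.
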